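\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk_+}
\DeclareMathOperator{\Ham}{Ham}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Polylogarithmic formulations for the ordered Weber problem]{Linear Formulations of Polylogarithmic Size for the Ordered Weber Problem with Continuous Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
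With point demands, the convex ordered Weber problem is a conic program with one cone per demand. For continuous demands, conic models are built by discretization, which needs a power of $1/\eps$ cones per demand to reach relative accuracy $\eps$. We prove that $\mathrm{polylog}(1/\eps)$ linear inequalities per demand suffice. This holds in every fixed dimension $d\ge2$ for Gaussian demands, for uniform demands on bounded semialgebraic regions, and for subanalytic densities with moderate tails. It follows from a general theorem: a strongly convex $C^{2,\alpha}$ function of a fixed number of variables has linear formulations of polylogarithmic size whenever it can be evaluated by Boolean circuits of polynomial size and sublinear depth. Circuits of polynomial size are also necessary. For arbitrary bounded densities on a bounded region, we show that the optimal size is $\eps^{-d/(2d+2)}$ up to logarithmic factors, the square root of the size of the best discretization.
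\end{abstract}

\maketitle

\section{Introduction}

The Weber problem asks for a point that minimizes a weighted sum of distances to given demands. Its ordered version weights the distances according to their rank, and so contains the median, center and centdian criteria \citep{NP}. When the rank weights are nonnegative and non-increasing, the problem has a compact conic formulation \citep{BPE}. Such a formulation can be combined with side constraints and embedded in larger models, and its size has become a subject of study in its own right \citep{BM24}.

Demand is often spread over a region or known only through a distribution, so that distances must be replaced by expected distances \citep{Love,CMP,FMB,ZC}. \citet{BM25} recently introduced the ordered model for general distributions. They recover the conic structure by sample average approximation, with one cone per sampled point and an error of order $m^{-1/2}$ for $m$ points per demand. A careful choice of points improves the exponent, but the number of points remains a power of $1/\eps$ \citep{AS}. Exact formulations are not available either, since the expected distance to a disc is not semialgebraic (Example~\ref{ex:disc}).

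This leaves a basic question: does spatial uncertainty really force a much larger model than the deterministic one? We show that, for Gaussian demands and for the regions used in this literature, it costs only a polylogarithmic factor. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Demand} & \textbf{Method} & \textbf{Size} & \textbf{Reference}\\
\midrule
Point & Linear lift & $\log(1/\eps)$ & \citet{BN}\\
General & Sampling & $\eps^{-2}$ & \citet{BM25}\\
General & Discretization & $\eps^{-d/(d+1)}$ & \citet{AS}\\
\midrule
Regional & Linear lift & $\eps^{-d/(2d+2)}$ & Theorem~\ref{thm:general} (tight)\\
Subanalytic, Gaussian & Linear lift & $\mathrm{polylog}(1/\eps)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\medskip
\caption{Constraints per demand for the Euclidean distance in fixed dimension $d$. Regional means a bounded density with bounded support. Logarithmic factors next to powers of $\eps$ are omitted.}\label{tab}
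\end{table}

The classical formulations of polylogarithmic size exploit special identities: reflections for the disc \citep{BN,KP}, and a functional equation for the logarithm \citep{FSP}. Exact conic lifts exist for semialgebraic bodies with smooth, positively curved boundary \citep{HN,Sch}. Positive curvature also yields a square-root saving for random polytopes \citep{KSZ}. The expected distance to a planar region need not be symmetric, semialgebraic or of class $C^3$. We use instead the fact that it is \emph{easy to compute}.

The closest precedent is due to \citet{H20}, who bounded the nonnegative rank of certain Hamming distance matrices by circuit size. Efficient algorithms have also been turned into Minkowski \emph{differences} of two small lifts \citep{Virt}. Our step is to carry Hrube\v s's argument from Boolean functions to convex functions of real variables. The circuits compute the coefficients of a spline expansion, and strong convexity pays for relaxing their gates.

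\paragraph{\bf Main Contributions}
\begin{enumerate}
\item We convert shallow Boolean circuits for a regular convex function into linear formulations of nearly the same size (Theorem~\ref{thm:transfer}). Conversely, small formulations give small circuits (Remark~\ref{rem:converse}).
\item We model the ordered Weber problem with Gaussian or subanalytic demands by a linear program with $\mathrm{polylog}(1/\eps)$ inequalities per demand (Theorem~\ref{thm:main}, Corollary~\ref{cor:owp}). Proposition~\ref{prop:norms} treats other norms.
\item We determine the optimal exponent for arbitrary regional demands. The lower bound holds even if second-order cones are allowed (Theorem~\ref{thm:general}).
\end{enumerate}

\paragraph{\bf Organization}
Section~\ref{sec:prelim} reduces the problem to a single demand. Section~\ref{sec:transfer} proves the general theorem, and Section~\ref{sec:tame} applies it to expected distances. Section~\ref{sec:general} deals with arbitrary regional demands and lower bounds. Section~\ref{sec:conc} discusses limitations and open questions.

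\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ is fixed, $\|\cdot\|$ is the Euclidean norm, $0<\eps<1/4$, and $C,c$ are positive constants that do not depend on the accuracy. For a random vector $X$ in $\R^d$ with finite mean and law $\mu$, write
\[
f_X(y)=f_\mu(y):=\E\|y-X\|.
\]
Given $\lambda_1\ge\dots\ge\lambda_n\ge0$, let $\mathcal O_{\bm\lambda}(z):=\sum_i\lambda_iz_{(i)}$, where $z_{(1)}\ge\dots\ge z_{(n)}$. For demands $X_1,\dots,X_n$ with weights $\omega_i\ge0$, the problem of \citet{BM25} is
\begin{equation}\label{owp}\tag{OWP}
\min_{y\in\R^d}\ \rho(y):=\mathcal O_{\bm\lambda}\big(\omega_1f_{X_1}(y),\dots,\omega_nf_{X_n}(y)\big).
\end{equation}

\begin{definition}[Formulations]
A \emph{linear system of size $N$} consists of linear equations and $N$ linear inequalities. In a \emph{conic system of size $N$}, each of the $N$ constraints may also be a three-dimensional second-order cone constraint, that is, a $2\times2$ linear matrix inequality. A system \emph{represents} the projection of its solution set onto a designated group of variables. It is an \emph{$\eps$-formulation} of $f$ if it represents a set $K$ with
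\[
\epi\big((1+\eps)f\big)\subseteq K\subseteq\epi f.
\]
\end{definition}

After eliminating equations and redundant variables, an $\eps$-formulation of size $N$ has $O(N+d)$ variables. The demands can be treated one at a time.

\begin{proposition}\label{prop:reduction}
Let $K_i$ be represented by an $\eps$-formulation of $f_{X_i}$. For each fixed $y$, the value of
\begin{equation}\label{lp}
\inf_{u,v,z\in\R^n}\Big\{\sum_iu_i+\sum_jv_j:\ u_i+v_j\ge\lambda_j\omega_iz_i,\ \ (y,z_i)\in K_i\ \ \forall i,j\Big\}
\end{equation}
lies between $\rho(y)$ and $(1+\eps)\rho(y)$.
\end{proposition}
\begin{proof}
As in \citet{BPE}, duality for the assignment problem shows that the minimum over $u,v$ is $\mathcal O_{\bm\lambda}(\omega_1z_1,\dots,\omega_nz_n)$. This function of $z$ is monotone and positively homogeneous.
\end{proof}

Some error is unavoidable even for the simplest regions.

\begin{example}\label{ex:disc}
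Let $X$ be uniform on a disc or polygon $\Omega\subset\R^2$. The Laplacian of $f_X$ is $|\Omega|^{-1}\int_\Omega\|y-x\|^{-1}dx$. Let $\nu$ be the outer unit normal, and let $y=x_0+t\nu(x_0)$ for a smooth boundary point $x_0$. By the divergence theorem, the derivative of the Laplacian with respect to $t$ is
\[
-\frac1{|\Omega|}\int_{\partial\Omega}\frac{\langle\nu(x_0),\nu(x)\rangle}{\|y-x\|}\,ds(x)=-\frac{2}{|\Omega|}\log\frac1t+O(1)\qquad(t\downarrow0).
\]
Hence $f_X$ is not $C^3$. It is not semialgebraic either, because a semialgebraic function cannot grow logarithmically. So $\epi f_X$ has no exact linear, second-order cone or semidefinite representation.
\end{example}

We use two standard tools. First, if polytopes $P_i$ are represented by linear systems of sizes $N_i$, then both $\mathrm{conv}\bigcup_iP_i$ and $\sum_i\mathrm{cone}(P_i)$ are represented with size $\sum_i(N_i+1)$ \citep{Balas}. Second, the \emph{nonnegative rank} $\rk(V)$ is the least number of nonnegative rank-one matrices with sum $V$; it is infinite if $V$ has a negative entry. It is subadditive, and it is submultiplicative under entrywise products. For $V\ge0$ it is at most the number of distinct rows, and at most the number of distinct columns.

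\section{From Boolean Circuits to Linear Formulations}\label{sec:transfer}

In this section $Q\subset\R^d$ is a closed cube and $U\supset Q$ is a bounded open cube.

\begin{definition}[Regularity]
Let $s>2$. A function $f\in C^2(U)$ is \emph{$s$-regular} if there are $\kappa,C>0$ and an integer $r$ such that:
\begin{enumerate}
\item[(a)] on every cube of side $h$ in $U$, $f$ is within $Ch^s$ of a polynomial of degree less than $r$;
\item[(b)] $\nabla^2f\succeq2\kappa I$ on $U$.
\end{enumerate}
\end{definition}

Every $C^{2,\alpha}$ function satisfies (a) with $s=2+\alpha$. Step 1 in the proof of Theorem~\ref{thm:transfer} shows that (a) alone forces $f\in C^2(U)$.

\begin{definition}[Shallow circuits]
Let $L$ be nondecreasing. We say that $f$ has \emph{shallow circuits of size $L$} if, for every $m$, there is a Boolean circuit with at most $L(m)$ gates of fan-in two and depth $o(m)$ that maps the binary expansion of each $x\in U\cap2^{-m}\Z^d$ to an $O(m)$-bit fixed-point number within $O(2^{-m})$ of $f(x)$.
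\end{definition}

\subsection*{Folding the Squared Distance}

Fix $m$. Let $\Gamma$ be the set of odd multiples of $2^{-m-1}$ in $(0,1)$. Matrices in this section are indexed by pairs $(x,y)$ of points of $\Gamma^d$, or of a subset of it, and they are multiplied entrywise. For a function $w$, put
\[
\Delta w:=w(x)-w(y),\qquad R_w:=\Delta w-\langle\nabla w(y),x-y\rangle,\qquad D:=\|x-y\|^2 .
\]
Thus $R_w$ is the slack between the graph of $w$ and its tangent planes. Call a matrix $V$ \emph{$(a,N)$-dominated} if $\rk(aD+V)\le N$ and $\rk(aD-V)\le N$. We use three rules.
\begin{enumerate}
\item[(D1)] Under sums, the parameters $(a,N)$ add. Scaling $V$ by $t$ scales $a$ by $|t|$.
\item[(D2)] If $V$ is $(a,N)$-dominated and $M=u(x)v(y)$ with $|u|,|v|\le1$, then $MV$ is $(a,4N)$-dominated.
\item[(D3)] If $W$ is $(a,N)$-dominated and $\rk(W\pm V)\le N'$, then $V$ is $(a,N+N')$-dominated.
\end{enumerate}
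Rules (D1) and (D3) follow from subadditivity. For (D2), note that $\rk(1\pm M)\le2$, because $2(1+uv)=(1+u)(1+v)+(1-u)(1-v)$, and that
\[
aD\pm MV=\tfrac12(1+M)(aD\pm V)+\tfrac12(1-M)(aD\mp V).
\]

For $t\in[0,1]$ and $k\ge0$, define
\[
\tau_k(t):=\dist(t,2^{1-k}\Z),\qquad u_k(t):=\tau_k(t)-2^{-k-1}.
\]
Then $\tau_0(t)=t$ and $\tau_{k+1}=2^{-k-1}-|u_k|$. Also, $|u_k(t)|$ is the distance from $t$ to the odd multiples of $2^{-k-1}$. On $\Gamma$, the function $\tau_m$ is constant and $u_k\ne0$ for $k<m$.

For $x,y\in\Gamma$, let $I_k$ be the indicator of $u_k(x)u_k(y)<0$, and let $E_k:=4|u_k(x)u_k(y)|I_k$. Both have nonnegative rank at most $2$. A direct computation gives
\[
(\Delta\tau_k)^2=(\Delta\tau_{k+1})^2+E_k,\qquad R_{\tau_{k+1}}=-2|u_k(x)|I_k-\mathrm{sgn}(u_k(y))R_{\tau_k}.
\]
Therefore, for $0\le k\le m$,
\begin{equation}\label{fold}
(\Delta\tau_k)^2=\sum_{l=k}^{m-1}E_l,\qquad R_{\tau_k}=2\sum_{l<k}\pm|u_l(x)|I_l,
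\end{equation}
where the signs do not depend on $x$. The case $k=0$ recovers the following bound of \citet{H12}:
\begin{equation}\label{square}
\rk\big((\Delta w)^2\big)\le2M\quad\text{if $w$ takes values in an arithmetic progression with $2^M$ terms.}
\end{equation}

Now let $1\le q<m$ and $H:=2^{-q}$, and divide $[0,1]^d$ into cells of side $H$. The $dq$ signs of $u_k(x_i)$, for $k<q$ and $i\le d$, are constant in each cell. They form the Gray code of its position, and the ordinary binary digits are prefix parities of these signs. Let
\[
\Ham:=\sum_{i\le d}\sum_{k<q}I_k(x_i,y_i)
\]
be the Hamming distance between the codes of $x$ and $y$.

Let $B$ be the cardinal B-spline of order $r\ge4$. It is a $C^2$ piecewise polynomial with rational coefficients and values in $[0,1]$, supported on $[0,r]$ and symmetric about $r/2$. Put
\[
\varphi(t):=B\big(r\tau_{q+1}(t)/H\big),\qquad\psi(x):=\prod_i\varphi(x_i).
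\]
Thus $\psi$ has one bump in each cell. The next lemma bounds the cost of switching these bumps on and off.

\begin{lemma}\label{lem:bump}
Let $b$ be a $\{0,1\}$-valued function of the cell. Suppose that $\rk(A\Ham\pm\Delta b)\le N$ for some $A\ge1$. Then $R_{b\psi}$ is $(CAq4^q,\,N+Cm^2)$-dominated, where $C$ depends only on $d$ and $r$.
\end{lemma}
\begin{proof}
Call a matrix \emph{controlled} if it is $(O(H^{-2}),O(m))$-dominated. By \eqref{fold}, $D$ is the sum of the matrices $E_k$ over all $k<m$ and all coordinates. Hence, in any one coordinate, the matrices
\begin{equation}\label{basic}
H^{-2}(\Delta\tau_k)^2\qquad\text{and}\qquad H^{-2}\sum_k\theta_k(y)E_k\quad(|\theta_k|\le C)
\end{equation}
are controlled.

\emph{One variable.} Write $\tau:=\tau_{q+1}=\dist(\cdot,H\Z)$. Let $\beta$ be a fixed $C^1$ piecewise polynomial on $[0,\frac12]$ with $\beta'(0)=\beta'(\frac12)=0$, and let $w:=\beta(\tau/H)$. We claim that $R_w$ is controlled. We have
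\[
R_w=R_\beta\big(\tau(x)/H,\tau(y)/H\big)+H^{-1}\beta'\big(\tau(y)/H\big)R_\tau .
\]
For $k\le q$,
\[
|\beta'(\tau(y)/H)|\le CH^{-1}\dist\big(y,\tfrac H2\Z\big)\le CH^{-1}|u_k(y)|.
\]
By \eqref{fold}, the second term of $R_w$ is therefore of the second type in \eqref{basic}.

For the first term, $\beta$ is a constant plus a linear combination of truncated powers $(\cdot-z_0)_+^e$ with $e\ge2$, so it suffices to treat one of these. Put $z:=\tau(x)/H-z_0$ and $z':=\tau(y)/H-z_0$. The matrix $(z-z')^2$ is controlled by \eqref{basic}. By (D2), so is its product with the indicator of each of the four rectangles defined by the signs of $z$ and $z'$.
\begin{itemize}
\item If $z,z'<0$, the remainder is $0$.
\item If $z,z'\ge0$, it is $(z-z')^2$ times a fixed polynomial in $z,z'$, and (D2) applies.
\item In the other two cases, $(z-z')^2=z^2+2|zz'|+z'^2$. On the rectangle, each of the three summands is controlled by (D3). The remainder is $z^e$ or $(e-1)z'^e+ez'^{e-1}|z|$, and (D2) applies again.
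\end{itemize}
This proves the claim.

\emph{Products.} Let $w_i:=\varphi(x_i)$. The claim applies to $w_i$ and to $w_i^2$. Hence $R_{w_i}$ and $(\Delta w_i)^2=R_{w_i^2}-2w_i(y)R_{w_i}$ are controlled. The values of the $w_i$ on the grid have a common denominator of size $2^{O(m)}$. By \eqref{square}, the matrices
\[
(\Delta w_i)^2+(\Delta w_l)^2\pm2\Delta w_i\Delta w_l=\big(\Delta(w_i\pm w_l)\big)^2
\]
have nonnegative rank $O(m)$. So $\Delta w_i\Delta w_l$ is controlled by (D3). Expanding $\psi(x)=\prod_i(w_i(y)+\Delta w_i)$ shows that $R_\psi$ equals $\sum_iR_{w_i}\prod_{l\ne i}w_l(y)$ plus terms with at least two factors $\Delta w_i$. By (D1) and (D2), $R_\psi$ is controlled.

\emph{Switching.} For $k<q$, the matrix
\[
H^{-2}I_k(\Delta\tau_k)^2=H^{-2}I_k\big(|u_k(x_i)|+|u_k(y_i)|\big)^2
\]
is controlled. By (D3), so is $H^{-2}I_ku_k(x_i)^2$. Moreover,
\[
0\le\psi(x)\le CH^{-2}\tau(x_i)^2\le CH^{-2}u_k(x_i)^2,
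\]
so $I_k(x_i,y_i)\psi(x)$ is controlled by (D2). Summing over $i$ and $k$, we find that $A\psi(x)\Ham$ is $(CAqH^{-2},Cm^2)$-dominated. Since $\rk\big(\psi(x)(A\Ham\pm\Delta b)\big)\le N$, rule (D3) applies to $\psi(x)\Delta b$. The lemma now follows from
\[
R_{b\psi}=\psi(x)\Delta b+b(y)R_\psi.\qedhere
\]
\end{proof}

\subsection*{Relaxing a Circuit}

The next lemma supplies the hypothesis of Lemma~\ref{lem:bump}. Part (1) is essentially the argument of \citet{H20}. Part (2) uses the splitting idea of \citet{HT}.

\begin{lemma}\label{lem:boolean}
Let $b:\{0,1\}^\nu\to\{0,1\}$, and let $\Ham$ be the Hamming distance matrix of $\{0,1\}^\nu$.
\begin{enumerate}
\item If $b$ has a circuit with $S$ gates and depth $T$, then $\rk(2^T\Ham\pm\Delta b)\le4S+2\nu+2$.
\item In all cases, $\rk(\Ham\pm\Delta b)\le2^{\lceil\nu/2\rceil+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For a node $v$ of the circuit, let $J_v$ be the indicator of $v(x)\ne v(y)$. Let $\pi_v\le2^T$ be the number of paths from $v$ to the output. If the gate $v$ has inputs $v',v''$, then $J_{v'}+J_{v''}-J_v$ is nonnegative and has at most four distinct rows. By telescoping,
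\[
2^T\Ham\pm\Delta b=\sum_{\text{gates }v}\pi_v(J_{v'}+J_{v''}-J_v)+\sum_{\text{inputs }v}(2^T-\pi_v)J_v+(|\Delta b|\pm\Delta b).
\]
Each term outside the first sum has nonnegative rank at most $2$.

(2) Split $x=(x',x'')$ and $y=(y',y'')$ into halves. Then $\Ham\pm\Delta b$ is the sum of
\[
\Ham(x',y')\pm\big(b(x)-b(y',x'')\big)\qquad\text{and}\qquad\Ham(x'',y'')\pm\big(b(y',x'')-b(y)\big).
\]
Both matrices are nonnegative. A column of the first depends only on $y'$, and a row of the second depends only on $x''$.
\end{proof}

\subsection*{The General Theorem}

\begin{theorem}\label{thm:transfer}
Let $f$ be $s$-regular. For every $m$ there is a polytope $P\subset(Q\times\R)\cap\epi f$ that contains, for each $x\in Q$, a point $(x,z)$ with $z\le f(x)+Cm2^{-m}$. It can be chosen to be represented by a linear system of size
\begin{enumerate}
\item $O(m^2L(m))+m^{O(1)}$, if $f$ has shallow circuits of size $L$;
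\item $O(m^22^{dm/(2s)})$, with no further assumption.
\end{enumerate}
In (2), the constants depend only on $Q$, $U$, $s$, the regularity constants and $\sup_U|f|$.
\end{theorem}
\begin{proof}
We may assume that $m$ is large. After a dyadic translation and scaling, we may also assume $U\subset[\frac14,\frac34]^d$. Fix a closed box $Q'\subset U$ with dyadic vertices that contains $Q$ in its interior. Increase $r$ so that it is a power of two and $r\ge4$.

\emph{Step 1: spline expansion.} Let $B_{j,\bm k}(x):=\prod_iB(2^jx_i-k_i)$ for $\bm k\in\Z^d$. We recall three facts \citep[see][]{dB}. The B-splines of one level $j$ are linearly independent. Each B-spline of level $j-1$ is a fixed finite combination of those of level $j$. Finally, there is a finitely supported sequence $(a_{\bm l})$ such that
\[
S_jf:=\sum_{\bm k}\Big(\sum_{\bm l}a_{\bm l}f\big(2^{-j}(\bm k+\bm l)\big)\Big)B_{j,\bm k}
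\]
reproduces all polynomials of degree less than $r$.

We keep only the B-splines whose support meets $Q'$, and take $j$ large enough that all evaluation points lie well inside $U$. Write $S_jf-S_{j-1}f=\sum_{\bm k}c_{j,\bm k}B_{j,\bm k}$. Each $c_{j,\bm k}$ is a combination of $O(1)$ values of $f$ at points of $2^{-j}\Z^d$ near $2^{-j}\bm k$. The weights depend only on the parity of $\bm k$, and the combination vanishes on polynomials of degree less than $r$. By (a),
\begin{equation}\label{decay}
|c_{j,\bm k}|\le C2^{-js},\qquad|f-S_jf|\le C2^{-js}\quad\text{on }Q'.
\end{equation}
The derivatives of $S_jf-S_{j-1}f$ of order at most two are thus $O(2^{-j(s-2)})$. Hence $S_jf\to f$ in $C^2(Q')$. By (b), we have $\nabla^2S_{j_0}f\succeq\kappa I$ on $Q'$ for every large $j_0$. The constant $j_0$ is fixed in Step 3.

\emph{Step 2: digits.} For $j>j_0$ and $l>js$, choose $c^{(l)}_{j,\bm k}\in2^{-l}\Z$ within $C2^{-l}$ of $c_{j,\bm k}$. In case (1), we compute it from the circuit for $f$ at precision $l$. In case (2), we simply round. For $l=\lfloor js\rfloor$ put $c^{(l)}_{j,\bm k}:=0$, which has the same accuracy by \eqref{decay}. Then
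\[
\zeta_{j,l}(\bm k):=2^l\big(c^{(l)}_{j,\bm k}-c^{(l-1)}_{j,\bm k}\big)
\]
is an integer of absolute value at most $C$. Define
\[
\tilde f:=S_{j_0}f+e,\qquad e:=\sum_{j>j_0}\ \sum_{js<l\le m}2^{-l}\sum_{\bm k}\zeta_{j,l}(\bm k)B_{j,\bm k}.
\]
By \eqref{decay}, we have $|\tilde f-f|\le Cm2^{-m}$ and $\|\nabla\tilde f\|\le C$ on $Q'$.

\emph{Step 3: the fine levels.} Fix $(j,l)$. Split the sum over $\bm k$ according to the value of $\zeta_{j,l}(\bm k)$ and the residue $\bm k_0\in\{0,\dots,r-1\}^d$ of $\bm k$ modulo $r$. This gives $O(1)$ pieces. In the variable $x-2^{-j}\bm k_0$, each piece is a bounded multiple of a function $b\psi$ as in Lemma~\ref{lem:bump}, with $q=j-\log_2r$. For large $j_0$, this translation maps $Q'\cap\Gamma^d$ into $\Gamma^d$, and it preserves $D$.

In case (1), we compute $b$ from the Gray code of the cell. We convert the code to binary, evaluate $f$ at $O(1)$ points with precisions $l$ and $l-1$, and perform $O(1)$ arithmetic operations. This takes $O(L(l))+l^{O(1)}$ gates and depth $o(l)$, uniformly in $j$. Lemma~\ref{lem:boolean}(1) then gives $A=2^{o(l)}$ and $N=O(L(m))+m^{O(1)}$. In case (2), Lemma~\ref{lem:boolean}(2) gives $A=1$ and $N=O(2^{dm/(2s)})$, because $q<m/s$.

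Apply Lemma~\ref{lem:bump} to every piece and add the results. Since $j<l/s$, the matrix $R_e$ is $(a,O(m^2N+m^4))$-dominated on $Q'\cap\Gamma^d$, where
\[
a\le C\sum_{j>j_0}\sum_{l>js}2^{-l+o(l)}\,j\,4^j\le C\sum_{l>j_0s}l^2\,2^{-(1-2/s)l+o(l)}.
\]
The series converges because $s>2$, and its terms do not depend on $j_0$ or $m$. Fix $j_0$ so that $a\le\kappa/8$. As $\rk(D)=O(m)$, we obtain
\begin{equation}\label{fine}
\rk\big(\tfrac\kappa8D+R_e\big)=O(m^2N+m^4).
\end{equation}

\emph{Step 4: the coarse level.} This step parallels the local argument of \citet{Sch}. Divide $Q'$ into dyadic cubes of a constant side $\delta\le2^{-j_0}$. On such a cube $T$, with center $x_0$, the function $S_{j_0}f$ is a polynomial $p$, and
\[
R_p=\tfrac12\big\langle\nabla^2p(x_0)(x-y),x-y\big\rangle+\sum_{i,l}p_{il}(x-x_0,y-x_0)(x_i-y_i)(x_l-y_l).
\]
The polynomials $p_{il}$ have bounded degree, bounded coefficients and no constant term. Applying \eqref{square} to $x_i\pm x_l$ shows that $(x_i-y_i)(x_l-y_l)$ is $(1,O(m))$-dominated. By (D2), the last sum is $(C\delta,O(m))$-dominated on $T\cap\Gamma^d$. Fix $\delta$ with $C\delta\le\kappa/8$.

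The matrix $\frac12\nabla^2p(x_0)-\frac\kappa4I$ lies in a fixed compact set of positive definite matrices. The convex cone generated by the matrices $vv^\top$, $v\in\Z^d$, is dense in the positive semidefinite cone, so it contains the interior of that cone. By compactness, our matrix is a nonnegative combination of the $vv^\top$ with $v$ in a fixed finite set. By \eqref{square}, each $\langle v,x-y\rangle^2$ has nonnegative rank $O(m)$. Hence $\rk(R_p-\frac\kappa8D)=O(m)$. Adding \eqref{fine}, we obtain
\[
R_{\tilde f}(x,y)=\sum_{i=1}^{N'}\alpha_i(x)\beta_i(y)\qquad(x,y\in T\cap\Gamma^d)
\]
with $\alpha_i,\beta_i\ge0$ and $N'=O(m^2N+m^4)$.

\emph{Step 5: the linear system.} Following \citet{Yan}, let $P_T$ be the set of $(x,z)$ with $x\in T$ and $z\le\max_T\tilde f$ for which some $w\in\R^{N'}_+$ satisfies
\[
z-\tilde f(y)-\langle\nabla\tilde f(y),x-y\rangle=\sum_iw_i\beta_i(y)\qquad\forall y\in T\cap\Gamma^d.
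\]
Taking $w_i=\alpha_i(x)$ shows that $(x,\tilde f(x))\in P_T$ for every grid point $x\in T$. Taking for $y$ a grid point of $T$ nearest to $x$ shows that $z\ge f(x)-Cm2^{-m}$ on all of $P_T$. In particular, $P_T$ is a polytope.

Since $f$ is convex, the last inequality persists on the convex hull of the $O(1)$ polytopes $P_T$. Every $x\in Q$ is a convex combination of grid points at distance $O(2^{-m})$. So this hull contains a point $(x,z)$ with $z\le f(x)+Cm2^{-m}$. To obtain $P$, translate the hull upward by $Cm2^{-m}$ and intersect it with $Q\times\R$.
\end{proof}

The proof explains the depth condition. Relaxing the circuit for the $l$th digit uses up curvature in proportion to $2^{\mathrm{depth}}$, and the smoothness of $f$ offsets this with a factor $2^{-(1-2/s)l}$.

\section{Subanalytic and Gaussian Demands: Polylogarithmic Size}\label{sec:tame}

The function $f_X$ is not strongly convex on all of $\R^d$. We therefore work with its homogenization
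\[
F(y,t):=\E\|y-tX\|,\qquad(y,t)\in\R^{d+1},
\]
which is a norm when $X$ has a density. A \emph{facet function} of $F$ is its restriction to the hyperplane of a facet of $[-1,1]^{d+1}$. We regard it as a function of $d$ variables, with $Q=[-1,1]^d$ and $U=(-2,2)^d$.

\begin{lemma}\label{lem:regular}
Suppose that $X$ has a density $g$ with
\begin{equation}\label{tail}
g(x)\le C(1+\|x\|)^{-d-\gamma}\quad\text{for some }\gamma>2.
\end{equation}
Then every facet function of $F$ is $s$-regular for some $s>2$. If $g$ has bounded support, one can take $s=d+1$, with constants that depend only on bounds for $g$ and its support.
\end{lemma}
\begin{proof}
Fix $2<s<\min\{\gamma,3\}$. Let $v=(y,t)$ satisfy $1\le\|v\|_\infty\le3$, and let $h=(a,b)$ be an increment. Put $w:=y-tX$, $\xi:=a-bX$ and $Z:=1+\|X\|$, so that $\|\xi\|\le\|h\|Z$.

The remainder of the second-order Taylor expansion of $\|w+\xi\|$ at $\xi=0$ is $O(\|\xi\|^3/\|w\|^2)$ if $\|\xi\|\le\|w\|/2$, and $O(\|\xi\|^2/\|w\|)$ otherwise. In both cases it is at most $C\|h\|^sZ^s\|w\|^{1-s}$.

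We claim that $\E[Z^s\|w\|^{1-s}]$ is bounded uniformly in $v$. The event $\|w\|\ge\frac12$ contributes $O(\E Z^s)$, which is finite. If $\|w\|<\frac12$, then $|t|Z\ge\frac12$, because $|t|\ge1$ or $\|y\|\ge1$. On this ball, the density of $w$ is therefore at most
\begin{equation}\label{dens}
C|t|^{-d}Z^{-d-\gamma}\le CZ^{-\gamma}.
\end{equation}
Since $s<\gamma$ and $s-1<d$, the claim follows. The second-order term is also integrable, as $Z^2/\|w\|\le Z+Z^s\|w\|^{1-s}$.

Taking expectations gives a second-order expansion of $F$ with uniform remainder $O(\|h\|^s)$. This proves (a), so the facet functions are $C^2$. Their second derivative in the direction $h$ is
\[
\E\big[\|\xi\wedge w\|^2/\|w\|^3\big],\qquad\text{where}\quad\xi\wedge w=a\wedge y+X\wedge(ta-by).
\]
The expression $\xi\wedge w$ is affine in $X$. If it vanishes almost surely, then it vanishes identically. As $d\ge2$, this forces $a\wedge y=0$ and $ta=by$, so $h$ is parallel to $v$. No nonzero direction of the facet hyperplane is parallel to $v$. Hence (b) follows by compactness.

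Now let $g$ have bounded support. Then $w$ is bounded. The second-moment matrix of $(1,X)$ is at least $cI$, where $c$ depends only on the two bounds. So the constant in (b) is uniform.

It remains to prove (a) with $s=d+1$. Let $\|h\|\le\eta$ with $\eta$ small, so that $\|\xi\|\le C_0\eta$. By \eqref{dens}, the event $\|w\|\le2C_0\eta$ has probability $O(\eta^d)$, so it contributes $O(\eta^{d+1})$ to $F(v+h)$. Outside this event, replace $\|w+\xi\|$ by its Taylor polynomial of degree $d+1$. The error is $O(\eta^{d+2}\|w\|^{-d-1})$. By \eqref{dens}, its expectation over $\|w\|>2C_0\eta$ is $O(\eta^{d+1})$.
\end{proof}

We turn to the circuits. A \emph{restricted analytic function} is a function analytic near $[-1,1]^k$, restricted to that cube and extended by zero. A function is \emph{subanalytic} (always meant globally) if it is definable in the real field with all restricted analytic functions. All semialgebraic functions are subanalytic. A function is \emph{constructible} if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. We use the following published results.
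\begin{enumerate}
\item[(S1)] If $\phi(v,x)$ is constructible and integrable in $x$ for every $v$, then $\int\phi(v,x)\,dx$ is constructible \citep[Th.~1.3]{CM}.
\item[(S2)] A subanalytic function is given piecewise by finitely many terms built from constants, field operations, roots and restricted analytic functions \citep[Cor.~2.15]{DMM}. The pieces are Boolean combinations of sign conditions on such terms \citep{DD}.
\item[(S3)] Subanalytic sets form an o-minimal, polynomially bounded structure \citep{vdD}. In particular, cell decomposition holds, and a positive subanalytic function of $\delta>0$ lies between $\delta^C$ and $\delta^{-C}$ for small $\delta$.
\item[(S4)] The $\delta$-neighborhood of a bounded subanalytic subset of $\R^d$ of dimension less than $d$ has volume $O(\delta)$ \citep[Ch.~5]{YC}.
\end{enumerate}

\begin{lemma}\label{lem:circuits}
The following functions have circuits of size $m^{O(1)}$ and depth $(\log m)^{O(1)}$, and hence shallow circuits of polynomial size:
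\begin{enumerate}
\item every function $f$ that is Lipschitz and constructible on a closed cube $Q''$ with $\overline U$ in its interior;
\item the facet functions of $F$, when $X$ is a centered Gaussian vector with diagonal covariance.
\end{enumerate}
\end{lemma}
\begin{proof}
Sums, products, comparisons and shifts of $O(m)$-bit numbers have circuits of the stated size and depth. So does evaluation, with error $2^{-Cm}$, of a polynomial of degree $O(m)$ in a fixed number of variables, when the coefficients are built into the circuit \citep[see][]{Reif}. Taylor expansions on finitely many boxes then handle restricted analytic functions. A binary shift reduces inverses, roots and logarithms of numbers in $[2^{-Cm},2^{Cm}]$ to that case. For $u\ge0$, the value $e^{-u}$ is negligible if $u>Cm$, and is otherwise given by a Taylor polynomial of degree $O(m)$.

(1) By (S2), $f$ is computed by a fixed finite sequence of these operations and sign tests. Logarithms are taken only of subanalytic quantities, and only sums and products follow them. Consider the finitely many functions $u$ and $1\pm u$, where $u$ runs over the subanalytic intermediate values.

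By cell decomposition there is a closed subanalytic set $\Sigma\subset Q''$, of dimension less than $d$ and containing $\partial Q''$, with the following property. On each of the finitely many components of $Q''\setminus\Sigma$, each of these functions is continuous and has constant sign $-$, $0$ or $+$. Apply (S3) to their extreme absolute values on the compact part of a component at distance at least $\delta$ from $\Sigma$. For small $\delta$, each function is there either identically zero or between $\delta^C$ and $\delta^{-C}$ in absolute value.

Take $\delta:=2^{-(d+1)m}$. By (S4), the $\delta$-neighborhood of $\Sigma$ has volume less than $2^{-dm}$ for large $m$. So there is a shift $\xi\in[0,2^{-m}]^d$ such that $\xi+2^{-m}\Z^d$ avoids this neighborhood. Build $\xi$ into the circuit, and run the computation at $x+\xi$ with $C'm$ bits. Each operation amplifies errors by at most $2^{Cm}$, with $C$ independent of $C'$. For a large constant $C'$, induction over the operations shows that all errors stay far below $\delta^C$, so every sign, including zero, is recognized by thresholding. The output is within $O(2^{-m})$ of $f(x+\xi)$, and hence of $f(x)$.

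(2) For $z\ge0$,
\[
\sqrt z=\frac1{2\sqrt\pi}\int_{\R}\big(1-e^{-ze^u}\big)e^{-u/2}\,du.
\]
The integrand is analytic and decays in the strip $|\mathrm{Im}\,u|\le\pi/4$. Its $L^1$ norm on each horizontal line of the strip is $O(\sqrt z)$. The trapezoidal rule with step $1/m$ therefore has error $O(2^{-m}\sqrt z)$ \citep[Th.~5.1]{TW}. Discarding the nodes with $|u|>2m$ adds an error $O(2^{-m}(1+z))$.

Put $z=\|y-tX\|^2$ and take expectations. Up to an error $O(2^{-m})$, the value $F(y,t)$ is an affine function of $O(m^2)$ quantities
\[
\E e^{-\theta\|y-tX\|^2}=\prod_{i=1}^d(1+2\theta t^2\sigma_i^2)^{-1/2}\exp\Big(-\frac{\theta y_i^2}{1+2\theta t^2\sigma_i^2}\Big),
\]
where $\sigma_i^2$ are the variances. The coefficients and the values of $\theta$ are at most $2^{O(m)}$. We evaluate these quantities in parallel and add the results.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
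Let $X$ be a nondegenerate Gaussian vector in $\R^d$, or let it have a subanalytic density satisfying \eqref{tail}. Then $f_X$ has a linear $\eps$-formulation of size at most $(\log(1/\eps))^{C}$, where $C$ depends only on the law of $X$.
\end{theorem}
\begin{proof}
A similarity applied to $X$ changes $\epi f_X$ by an affine map that also transports $\eps$-formulations. So we may assume that a Gaussian $X$ is centered and has diagonal covariance. In the subanalytic case, $F$ is constructible by (S1), and it is Lipschitz because it is a norm. By Lemmas~\ref{lem:regular} and~\ref{lem:circuits}, Theorem~\ref{thm:transfer}(1) applies to each of the $2d+2$ facet functions.

Since $F\ge c>0$ on the facets, some $m=O(\log(1/\eps))$ gives polytopes $P_i\subset\epi F$ of size $m^{O(1)}$ such that, for every $v$ in the $i$th facet, $P_i$ contains a point $(v,z)$ with $z\le(1+\eps)F(v)$. Let
\[
K:=\sum_i\mathrm{cone}(P_i)+\{(0,z):z\ge0\}.
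\]
Then $K\subseteq\epi F$, because $\epi F$ is a convex cone. By homogeneity, $K\supseteq\epi((1+\eps)F)$. The section $t=1$ of $K$ is the required set.
\end{proof}

The theorem covers uniform demands on balls, shells, polytopes and all other bounded semialgebraic sets of positive volume, convex or not. It also covers Student demands with a rational number of degrees of freedom greater than $2$.

The size cannot be $o(\log(1/\eps))$. Indeed, a linear system of size $N$ represents a polyhedron with at most $2^N$ facets. By strong convexity, over a fixed cube each facet of the approximation has diameter $O(\sqrt\eps)$.

\begin{corollary}\label{cor:owp}
Fix finitely many laws as in Theorem~\ref{thm:main}. Suppose that each demand is a translated, rotated and rescaled copy of one of them. Then there is a linear program with
\[
n^2+n(\log(1/\eps))^C
\]
inequalities whose value, for every fixed $y\in\R^d$, lies between $\rho(y)$ and $(1+\eps)\rho(y)$. The constant $C$ does not depend on $n$, $\bm\lambda$, $\bm\omega$, or the positions and scales of the demands.
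\end{corollary}
\begin{proof}
Insert the formulations of Theorem~\ref{thm:main}, transported by the similarities, into \eqref{lp}.
\end{proof}

The $n^2$ ordering constraints are those of the deterministic model. Since the guarantee holds at every $y$, it survives any additional constraints on the facility. For other norms we obtain the same conclusion on any fixed cube, for instance one that contains the optimal solutions.

\begin{proposition}\label{prop:norms}
Let $f(y):=\E\,\mathcal N(y-X)$, and let $Q$ be a cube. The restriction of $f$ to $Q$ has linear $\eps$-formulations of size $(\log(1/\eps))^{O(1)}$ in each of the following cases:
\begin{enumerate}
\item $\mathcal N$ is the $\ell_p$ norm with rational $1<p<\infty$, and $X$ has a bounded subanalytic density with bounded support;
\item $\mathcal N$ is any norm, and $X$ is a nondegenerate Gaussian vector.
\end{enumerate}
\end{proposition}
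\begin{proof}
The function $f$ is Lipschitz and bounded away from zero. By Theorem~\ref{thm:transfer}(1) and Lemma~\ref{lem:circuits}(1), it suffices to show that $f$ is regular and constructible on every cube. Let $g$ be the density of $X$.

(1) Constructibility is (S1). Let $a(w):=\min_i|w_i|$. The Hessian $\nabla^2\mathcal N$ is homogeneous of degree $-1$, and it is $O(1+a(w)^{p-2})$ on the unit sphere. It thus belongs to $L^{1+c}_{\rm loc}$ for some $c>0$. It is the distributional Hessian, because $\nabla\mathcal N$ is absolutely continuous on almost all lines. Hence $\nabla^2f=\nabla^2\mathcal N*g$.

The third derivatives of $\mathcal N$ are $O(a(w)^{-2})$. Use this bound where $a(w)>\|h\|^{1/4}$, and H\"older's inequality elsewhere. On any fixed ball, for small $h$ and some $\alpha>0$, this gives
\[
\int\|\nabla^2\mathcal N(w+h)-\nabla^2\mathcal N(w)\|\,dw\le C\|h\|^\alpha.
\]
So $f\in C^{2,\alpha}$. When $a(w)>0$, the kernel of $\nabla^2\mathcal N(w)$ is $\R w$. Therefore $\nabla^2f\succ0$.

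(2) Here $f=\mathcal N*g$ is real analytic, hence subanalytic on every cube. For $v\ne0$, the derivative $\partial_v^2f$ is the convolution of $g>0$ with the nonzero nonnegative measure $\partial_v^2\mathcal N$. It is therefore positive.
\end{proof}

\section{General Regional Demands: Tight Bounds}\label{sec:general}

We first show that no discretization can match Theorem~\ref{thm:main}. Fix a smooth function $\phi\ge0$, supported in the unit ball, with integral $1$. Up to a constant factor, $\|x\|$ is the fundamental solution of the power $(d+1)/2$ of the negative Laplacian. Hence $\phi=\|\cdot\|*\chi$ for a smooth function $\chi$ with $\chi(x)=O(\|x\|^{-2d-1})$. For signed measures $\mu,\nu$ with finite first moments, it follows that
\begin{equation}\label{test}
\int\phi\Big(\frac{x-a}h\Big)\,d(\mu-\nu)(x)=\frac1h\int(f_\mu-f_\nu)(a+hu)\,\chi(u)\,du.
\end{equation}
The exponent in the next statement is the worst-case exponent of \citet{AS}. We include the short proof because we need it for each individual law.

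\begin{proposition}\label{prop:discrete}
Let $\mu$ have a bounded density and a finite mean. If a signed measure $\nu$ supported on $k$ points satisfies $|f_\nu-f_\mu|\le\eps f_\mu$ on $\R^d$, then $k\ge c\,\eps^{-d/(d+1)}$.
\end{proposition}
\begin{proof}
Let $h:=c_0k^{-1/d}\le1$ and $I(a):=\int\phi((x-a)/h)\,d\mu(x)$. Then $I(a)\le Ch^d$, and the integral of $I$ over a suitable fixed ball is at least $h^d/2$. The points $a$ within distance $h$ of the support of $\nu$ contribute at most $Ckh^{2d}$ to this integral. This is at most $h^d/4$ if $c_0$ is small. So some other point $a$ of the ball has $I(a)\ge ch^d$. At that point, \eqref{test} gives $ch^d\le C\eps/h$.
\end{proof}

Lower bounds for arbitrary formulations come from counting. The next lemma adapts the rounding technique of \citet{Rot} and \citet{BDP}.

\begin{lemma}\label{lem:bits}
Let $f$ be a convex function on a fixed cube $Q$, with fixed bounds on $|f|$ and on its Lipschitz constant. Suppose that a conic system of size $N\ge2$ represents a set between $\epi(f+\eps)$ and $\epi f$. Then $O(N^2\log(N/\eps))$ bits determine $f$ up to an error $O(\eps)$.
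\end{lemma}
\begin{proof}
Let $T$ be $\epi f$ truncated at a fixed height greater than $\max f+1$, and add the truncation to the system. Eliminate the equations and redundant variables, leaving $O(N)$ variables. Then add a box constraint on these variables, large enough that the projection stays within Hausdorff distance $O(\eps)$ of $T$. The solution set $S$ is now compact and has $O(N)$ constraints.

By John's theorem, there are coordinates $w\in\R^k$ on the affine hull of $S$, with $k=O(N)$, in which $S$ contains the unit ball and lies in the ball of radius $k$. Write a constraint as $M+A(w)\succeq0$, with $A$ linear. Then $M\pm A(w)\succeq0$ for $\|w\|\le1$, so $A(w)$ vanishes on $\ker M$. After restriction to the range of $M$ and a congruence, the constraint reads $I+A(w)\succeq0$, with $\|A(w)\|\le\|w\|$. The affine projection map also has bounded entries, since it sends the unit ball into $T$.

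Round all $O(N^2)$ entries to multiples of a power of two of order $\eps N^{-C}$. Each $A(w)$ changes by at most $\eta\|w\|$, where $\eta\le\eps k^{-3}$ for large $C$. The new solution set $\tilde S$ contains $(1+\eta k)^{-1}S$. If $w\in\tilde S$, then $w\in(1+\eta\|w\|)S$. This gives $\|w\|\le2k$, and hence $\tilde S\subseteq(1+2\eta k)S$. So the image $\tilde T$ of $\tilde S$ under the rounded projection is within Hausdorff distance $O(\eps)$ of $T$. If $\Lambda$ is the Lipschitz bound, then
\begin{equation}\label{recover}
f(x)=\min\big\{z+\Lambda\|x-x'\|_1:(x',z)\in\tilde T\big\}+O(\eps)\qquad(x\in Q).\qedhere
\end{equation}
\end{proof}

\begin{remark}\label{rem:converse}
For a linear system, \eqref{recover} is a linear program of bit size polynomial in $N$ and $\log(1/\eps)$. It can therefore be solved by a circuit of polynomial size. For regular functions we thus have
\[
\text{polynomial shallow circuits}\ \Longrightarrow\ \text{polylogarithmic formulations}\ \Longrightarrow\ \text{polynomial circuits}.
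\]
Only the restriction on the depth separates the sufficient condition from the necessary one.
\end{remark}

\begin{theorem}\label{thm:general}
Let $d\ge2$.
\begin{enumerate}
\item If $X$ has a bounded density with bounded support, then $f_X$ has a linear $\eps$-formulation of size $O\big(\eps^{-d/(2d+2)}\log^3(1/\eps)\big)$. The constant depends only on $d$ and the two bounds.
\item For every small $\eps$, there is a uniform law on a subset of $[0,1]^d$ of volume $\frac12$ for which every conic $\eps$-formulation has size $\Omega\big(\eps^{-d/(2d+2)}/\sqrt{\log(1/\eps)}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Repeat the proof of Theorem~\ref{thm:main}, using Theorem~\ref{thm:transfer}(2) with $s=d+1$. Choose $m$ so that $2^m$ is of order $\eps^{-1}\log(1/\eps)$.

(2) Divide $[0,1]^d$ into an even number $k=(2h)^{-d}$ of cubes of side $2h$. Consider the $\binom{k}{k/2}$ uniform laws on unions of half of these cubes. Two distinct such laws $\mu,\nu$ differ on some cube. If $a$ is its center, the left side of \eqref{test} has absolute value $2h^d$.

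We have $|f_\mu-f_\nu|\le\sqrt d$ everywhere. By the decay of $\chi$, the points $a+hu$ outside $Q:=[-R,R]^d$ contribute at most $C(R-1)^{-d-1}h^d$ to the right side of \eqref{test}. This is at most $h^d$ for a large constant $R$. Hence
\[
\max_Q|f_\mu-f_\nu|\ge ch^{d+1}.
\]
Choose $h$ so that $h^{d+1}$ is a sufficiently large constant multiple of $\eps$. Suppose that all these laws have conic $\eps$-formulations of size at most $N$. On $Q$, these have additive error $O(\eps)$, so Lemma~\ref{lem:bits} assigns distinct bit strings to the laws. Therefore
\[
N^2\log(N/\eps)\ge ck\ge c'\eps^{-d/(d+1)}.\qedhere
\]
\end{proof}

In the plane, and up to logarithmic factors, the sampling bound is $\eps^{-2}$ constraints per demand and the best discretization needs $\eps^{-2/3}$. The best formulation needs $\eps^{-1/3}$ for the worst region, and only polylogarithmically many constraints for a disc or a fixed polygon.

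\section{Conclusions}\label{sec:conc}

The size of the discretized models for \eqref{owp} is a feature of discretization and not of the problem. For Gaussian demands and semialgebraic regions, a polylogarithmic number of linear inequalities per demand gives relative accuracy $\eps$ at every location, for every convex ordered objective. For arbitrary regional demands, lifting halves the exponent, and no further gain is possible. Both results come from one construction, which applies to all regular convex functions in fixed dimension.

These results concern the existence and size of formulations. The constants and the exponent in Theorem~\ref{thm:main} depend on the law and are not optimized. We give no polynomial-time procedure that writes the system down from a description of the demand, and we make no computational claims. Small explicit formulations for discs and Gaussians would be the natural next step. Laws concentrated on curves, and polyhedral norms with bounded regions, fall outside our regularity assumption. It also remains open whether the depth restriction in Theorem~\ref{thm:transfer} can be removed, which would turn Remark~\ref{rem:converse} into an equivalence.

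\end{document}
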